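# How Often Must an LTL Monitor Change Its Verdict? Tight Bounds for Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for a liveness property cannot in general give final verdicts. Esparza and Fischer showed that, for an unknown finite Markov chain with observable states, maximum likelihood yields provisional verdicts that are almost surely correct from some point on. We determine how often a monitor with this guarantee must revise its verdict. For chains with $n$ states and transition probabilities at least $p\le 1/3$, and LTL formulas with $u$ distinct until-subformulas, the optimal worst-case number of revisions is $\Theta(n\cdot\min\{n,1/p,2^{u/2}\})$, provided $n\ge8$ and $u\ge3$. The upper bound holds on every run, for a monitor that knows neither $n$ nor $p$. The maximum-likelihood monitor is far from this optimum. For suitable formulas, and whichever Rabin automaton it uses, it makes $2^{2^{\Omega(u)}}$ revisions in expectation on some six-state chain, where 36 suffice. Finally, our monitor has a slower variant that sees only atomic propositions, and whose expected number of additional revisions grows arbitrarily slowly with $n$.

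## 1 Introduction

In runtime verification, a monitor follows one execution of a system and reports after each step on whether the execution meets a specification. For Linear Temporal Logic (LTL), the monitors of Bauer, Leucker and Schallhart [2] answer true or false only when all continuations of the trace agree. These answers are final, but for a formula like $\mathbf{GF}P$ they never come.

Esparza and Fischer [5] overcome this for systems that are unknown finite Markov chains. Their monitor tracks the product of the system with a deterministic Rabin automaton, and takes its verdict from the most likely model of the observed trace. Almost surely the verdict is right from some moment on. Until then it may switch between true and false, and each switch withdraws an answer on which a user may have acted. We call such a switch a *revision*. Eventual correctness says only that the number of revisions is finite. We ask how small it can be made.

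**Our setting.** The system is a Markov chain with at most $n$ states, whose transitions have probability at least $p$. We allow $p=0$, meaning that no bound is assumed. The monitor does not know the chain and, unless stated otherwise, sees its states. The parameter $u$ counts the *distinct* until-subformulas of the specification. An $\mathbf F$ or a $\mathbf G$ counts as one until, and negation may occur anywhere.

**The optimal number of revisions.** Our main result (Theorems 1–3) is the following.

> Let $n\ge 8$, $u\ge 3$ and $0\le p\le 1/3$. The least worst-case number of revisions that an eventually correct monitor can guarantee is, up to absolute constant factors,
> $$n\cdot\min\{n,\ 1/p,\ 2^{u/2}\}.$$

Here the worst case is over formulas, chains and traces of positive probability. For $p=0$, the revisions can even be forced with probability arbitrarily close to 1. The number of next operators plays no role, and no formula requires more than $n^2$ revisions.

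For the upper bound we attach a $u$-bit number to each strongly connected component of the observed graph, and show that it can only increase as the component grows. Small components have few edges to discover, and large components are few. Balancing these two facts gives the exponent $u/2$.

**The maximum-likelihood monitor.** We give formulas of length $O(k^2)$, with $2k+6$ untils, for which the monitor of [5] makes $2^{2^k}-1$ revisions on some trace of a fixed six-state chain (Theorem 4). This holds for *every* deterministic Rabin automaton for the formula, so better translations cannot help. If the probabilities may depend on the size of the automaton, half as many revisions occur in expectation. Our monitor makes at most 36 on these chains.

**Hidden states.** Partial information is left as future work in [5]. For the expected number of revisions it costs almost nothing. Given any nondecreasing unbounded $f$, we construct a monitor that sees only atomic propositions and, on every chain, makes in expectation at most $f(n)+1$ more revisions than our state-observing monitor (Theorem 5). It knows neither $n$ nor $p$, but it converges much more slowly. The additive term cannot be made constant.

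**Related work.** Guessing the bottom component of a chain from one trace goes back to Daca et al. [4], and is also the basis of [5, 7]. Daca et al. observe that a run of an $N$-state chain yields fewer than $2N$ guesses. Applied to the product with an automaton with state set $Q$, this bounds the revisions of [5] by $2n|Q|$, where $|Q|$ can be doubly exponential in the formula. We know of no better earlier bound for full LTL. Esparza and Grande [6] treat hidden states for restart strategies, and we use their idea of inspecting the second half of the trace. Henzinger and Saraç [9] study revocable verdicts without probabilities.

Counting changes of mind is classical in learning theory [12]. Kelly and Mayo-Wilson [10] force consistent statistical methods to flip by making ever smaller perturbations. Our Lemma 3(b) is their argument, transferred to Markov chains. The alternating cycles to which we apply it resemble Wagner's chains and superchains [14].

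Treating temporal operators from the inside out is due to Courcoubetis and Yannakakis [3], and simplifying a formula under a guess about its recurring subformulas is central to [8]. Our witnesses are close to the finite counterexample paths of Schmalz, Varacca and Völzer [13], and Lemma 2 is a variant of these known techniques. The formulas of Section 5 adapt the set-storing formulas of Kupferman and Vardi [11].

## 2 Preliminaries and setting of the paper

**Traces and their graphs.** We fix a countable universe of states and finitely many atomic propositions, which are sets of states. The *label* of a state is the set of propositions containing it. For the lower bounds we assume that every label is carried by infinitely many states.

A *trace* is a nonempty sequence $\pi=s_0s_1\cdots$ of states, and $\pi^{\ge i}$ is its suffix from position $i$. A finite trace is *closed* if its last state also occurs earlier, and *open* otherwise. The *graph* of a finite trace $\pi$ has the states of $\pi$ as vertices and its consecutive pairs as edges.

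We regard strongly connected components (SCCs) as induced subgraphs. Since $\pi$ is a path through its graph, the SCCs occupy consecutive intervals of positions. Let $H_\pi$ be the last SCC and $e(\pi)$ its first position. Appending a state $s$ to $\pi$ is a step of one of three kinds.

- A *birth*: $s$ is new, and forms a new singleton SCC.
- A *merge*: $s$ lies in an SCC before $H_\pi$. This SCC and all later ones become one.
- An *internal step*: $s$ lies in $H_\pi$, which gains at most one edge.

A trace with $n$ distinct states has $n-1$ births, and hence at most $n-1$ merges.

**Markov chains.** All chains are finite and have one initial state. Our upper bounds extend to initial distributions by conditioning on the first state. The edges of the graph of a chain are its *transitions*, the pairs of positive probability. Let $\mathcal M_p$ be the class of chains whose transitions have probability at least $p$. Thus $\mathcal M_0$ contains all chains, and we set $1/0=\infty$. Almost every run enters a bottom SCC (BSCC) and traverses each finite path of it infinitely often [1, Ch. 10].

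**Linear Temporal Logic.** Formulas are built from propositions with $\neg,\wedge,\vee,\mathbf X,\mathbf U$, and have the usual semantics. We abbreviate $\mathbf F\chi=\mathit{true}\,\mathbf U\,\chi$ and $\mathbf G\chi=\neg\mathbf F\neg\chi$. By the *expansion law*
$$\alpha\,\mathbf U\,\beta\equiv\beta\vee(\alpha\wedge\mathbf X(\alpha\,\mathbf U\,\beta)),$$
the truth values of all subformulas at position $i$ are determined by $s_i$ and their truth values at position $i+1$.

**The maximum-likelihood monitor.** Let $\mathcal A$ be a deterministic Rabin automaton (DRA) for $\varphi$, with state set $Q$. We only need that acceptance depends on the set of states visited infinitely often, and we call such a set *accepting* or *rejecting* accordingly. The *product trace* of $s_0\cdots s_t$ is $(q_0,s_0)\cdots(q_t,s_t)$, where $q_i$ is the state of $\mathcal A$ after reading the labels of $s_0\cdots s_{i-1}$.

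The monitor $\nu_{\mathcal A}$ of [5, Definition 7 and Theorem 3] answers true if all words are accepted from $q_t$, and false if none is. Otherwise it answers "?" on open product traces. On closed ones, it reports whether the automaton states in the last SCC form an accepting set. We will use the following consequence.

> $(\ast)$ If the product trace is closed, the verdict of $\nu_{\mathcal A}$ is the truth value of $\varphi$ on any infinite extension whose product trace follows the edges of the last SCC and visits all its vertices infinitely often.

**Setting of the paper.** A *monitor* for $\varphi$ is a function $\nu$ from finite traces to $\{\text{true},\text{false},?\}$. It is *right at time $t$* on a run if its verdict on $s_0\cdots s_t$ is the truth value of $\varphi$ on that run. It is *eventually correct* on a class of chains if, on each of them, it is almost surely right at all sufficiently large times.

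To obtain the number $\mathrm{rev}_\nu$ of *revisions* on a trace, list the verdicts on its prefixes, delete every "?", and count the adjacent pairs that differ. So abstaining is free.

## 3 Computing a steady verdict

Fix $\varphi$, and list its distinct subformulas as $\chi_1,\dots,\chi_\ell$, each after its own subformulas. Let $\psi_j=\alpha_j\,\mathbf U\,\beta_j$, for $1\le j\le u$, be the until-subformulas in this order.

### 3.1 The signature of a graph

In a BSCC, an until-formula almost surely either keeps being resolved or stays pending forever. A vector $\sigma\in\{0,1\}^u$ records which case we presume for each $\psi_j$.

**Definition 1.** The *$\sigma$-value* of a subformula on a finite trace $w$ is true, false or undefined. All values on the empty word are undefined.

- A proposition is evaluated at the first state of $w$.
- A Boolean combination is defined if and only if all its arguments are, and then has the obvious value.
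- The value of $\mathbf X\chi$ on $w$ is that of $\chi$ on $w^{\ge1}$.
- If $\sigma_j=0$, then $\psi_j$ is false on $w$.
- If $\sigma_j=1$, then $\psi_j$ is undefined on $w$ unless both $\alpha_j$ and $\beta_j$ are defined. If $\alpha_j$ is true and $\beta_j$ is false, then $\psi_j$ has the same value as on $w^{\ge1}$. In the remaining cases it has the value of $\beta_j$.

We say that $w$ *resolves* $\psi_j$ if $\alpha_j$ and $\beta_j$ are defined on $w$, and $\beta_j$ is true or $\alpha_j$ is false.

Whether $w$ resolves $\psi_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Induction on the formula and on the length of $w$ gives two further facts.

- **(F1)** A defined value is unchanged when $w$ is extended to the right.
- **(F2)** If $\chi_1,\dots,\chi_i$ are defined on $w$, then they are defined on $sw$ for every state $s$. Their values on $sw$ are determined by $s$ and their values on $w$.

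**Definition 2.** The *signature* $\sigma(H)$ of a graph $H$ of states is defined bit by bit. Its $j$-th bit is 1 if and only if some finite path of $H$ resolves $\psi_j$ under the preceding bits. We read $\sigma(H)$ as a binary number, with the first bit most significant. A *witness* of $H$ is a finite path of $H$ on which the $\sigma(H)$-values of all subformulas are defined.

By (F1) and (F2), every finite path of $H$ that contains a witness as a factor is itself a witness.

**Example 1.** For $\varphi=\mathbf{GF}P$ we have $\psi_1=\mathbf FP$ and $\psi_2=\mathbf F\neg\psi_1$. A graph without $P$-states has signature $01$, and a graph with a $P$-state has signature $10$.

So single bits can decrease when a graph grows, but the number cannot.

**Lemma 1.** *If $H$ is a subgraph of $H'$, then $\sigma(H)\le\sigma(H')$.*

*Proof.* Suppose that the signatures first differ in bit $j$. Then resolving $\psi_j$ has the same meaning for both graphs. Every path of $H$ is a path of $H'$, so bit $j$ is 0 for $H$ and 1 for $H'$. ∎

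**Lemma 2.** *Let $H$ be a BSCC of a chain with at most $n$ states.*

*(a) $H$ has a witness of length at most $n2^\ell$.*

*(b) For almost every run $\rho$ starting in $H$, every $\sigma(H)$-value that is defined on a prefix of $\rho$ is the truth value of the subformula on $\rho$.*

*Proof.* (a) We construct paths $w_i$ of length at most $n2^i$ on which $\chi_1,\dots,\chi_i$ are defined. Let $w_0$ be any state of $H$. If $\chi_i$ is a proposition, a Boolean combination or an until with bit 0, take $w_i=w_{i-1}$. If it is a next-formula, prepend a predecessor to $w_{i-1}$ and use (F2).

Now let $\chi_i=\psi_j$ have bit 1. Some path resolves $\psi_j$. By strong connectivity and (F1), it extends to a resolving path of the form $x\,w_{i-1}$. Choose such a path with $x$ shortest, and call it $w_i$.

To each suffix of $w_i$ that is at least as long as $w_{i-1}$, assign its first state and its values of $\chi_1,\dots,\chi_{i-1}$. If two suffixes received the same data, we could replace the longer one by the shorter one. By (F2) this would give a shorter resolving path of the required form. Hence $|x|<n2^{i-1}$, and $|w_i|\le n2^i$.

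(b) Almost surely $\rho$ traverses a witness infinitely often. Then every suffix $\rho^{\ge i}$ has a witness as a prefix, and by (F1) each subformula $\chi$ has a single value $v(\chi,i)$ on all prefixes of $\rho^{\ge i}$ on which it is defined. We show by induction on $\chi$ that $v(\chi,i)$ is the truth value of $\chi$ on $\rho^{\ge i}$, for all $i$. Only $\chi=\psi_j$ needs an argument.

If bit $j$ is 0, no path of $H$ resolves $\psi_j$, so $v(\beta_j,i)$ is false for all $i$. By induction $\beta_j$ never holds, and neither does $\psi_j$.

If bit $j$ is 1, unfolding Definition 1 yields a position $h\ge i$ such that $\alpha_j\wedge\neg\beta_j$ holds at $i,\dots,h-1$ and fails at $h$, and $v(\psi_j,i)=v(\beta_j,h)$. This is the truth value of $\psi_j$ at $i$. ∎

### 3.2 The verdict

**Definition 3.** The verdict $\nu^*(\pi)$ is "?" if $\pi$ is open or if $\pi^{\ge e(\pi)}$ is not a witness of $H_\pi$. Otherwise, assign to position $e(\pi)$ the $\sigma(H_\pi)$-values of all subformulas on $\pi^{\ge e(\pi)}$. Propagate them back to position 0 by the ordinary semantics and the expansion law. The verdict is the resulting value of $\varphi$.

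**Example 2.** Let $\varphi=\mathbf{GF}P$, $a\in P$ and $b\notin P$. The steps of the trace $aabba$ are an internal step, a birth, an internal step and a merge. The verdicts on its five prefixes are ?, true, ?, false, true. There are two revisions.

**Theorem 1.** *The monitor $\nu^*$ is eventually correct on $\mathcal M_0$. More precisely, consider a chain in $\mathcal M_p$, $p>0$, with at most $n$ states, and let $L=n(2^\ell+1)$. Then $\nu^*$ is right at all times from $t$ on, except with probability at most*
$$(n^2+2)(1-p^L)^{\lfloor t/(2L)\rfloor}.$$

*Proof.* Let $h=\lfloor t/(2L)\rfloor$. From any state, a BSCC is reached within $L$ steps with probability at least $p^L$. So at time $hL$ the run is in some BSCC $H$, except with probability at most $(1-p^L)^h$.

From any state of $H$, a given path of $H$ of length at most $n2^\ell$ is traversed within $L$ steps with probability at least $p^L$. Apply this to the at most $n^2$ edges of $H$ and to the witness of Lemma 2(a). All of them have been traversed by time $2hL\le t$, except with probability at most $(n^2+1)(1-p^L)^h$.

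From then on every prefix $\pi$ is closed, $H_\pi=H$, and $\pi^{\ge e(\pi)}$ is a witness. By Lemma 2(b), applied from the time of entry into $H$, the values assigned to position $e(\pi)$ are almost surely the true ones. Hence so is the verdict. Eventual correctness follows because every finite chain belongs to some $\mathcal M_p$ with $p>0$. ∎

**Remark 1.** The confidence score of [5] carries over. Suppose that $\nu^*(\pi)\neq\,?$ and that $\pi$ leaves every state of $H_\pi$ at least $m$ times. Let $M\in\mathcal M_p$ be a chain in which the verdict is wrong with positive probability given $\pi$. By Lemma 2(b), some state of $H_\pi$ has a transition in $M$ that $\pi$ never takes. Deleting it and rescaling, as in [5, Theorem 4], shows that the likelihood of $M$ is at most $(1-p)^m$ times that of the empirical chain of $\pi$.

### 3.3 Counting the revisions

**Theorem 2.** *On every run of a chain in $\mathcal M_p$ with at most $n$ states,*
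$$\mathrm{rev}_{\nu^*}\le n\cdot\min\{n,\ 1/p,\ 4\cdot2^{u/2}\}.$$

*Proof.* Call $(e(\pi),\sigma(H_\pi))$ the *key* of a prefix $\pi$. By (F1), two prefixes with the same key cannot have opposite verdicts. So it suffices to count the steps that change the key.

Such a step changes the graph, and so it takes a transition for the first time. A state has at most $\min\{n,1/p\}$ transitions, which proves the first two bounds.

For the third, let $\theta=2^{u/2}\ge1$. There are fewer than $2n$ births and merges. Call an internal step that changes the key a *promotion*. It adds an edge to the last SCC and, by Lemma 1, strictly increases its signature. Call an SCC *small* if it has at most $\theta$ states, and *large* otherwise.

**Claim 1.** At most $n\theta$ promotions occur in small SCCs.

Fix a state $s$. The SCC containing $s$ only grows. The edges leaving $s$ that these promotions add have distinct targets, all in the last small SCC that contains $s$. So there are at most $\theta$ of them.

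**Claim 2.** At most $n\theta$ promotions occur in large SCCs.

Consider the potential
$$\Phi=\sum_{C\text{ large}}\bigl(2^u-\sigma(C)\bigr),$$
where $C$ ranges over the large SCCs of the current graph. It is initially zero and never negative. A promotion in a large SCC decreases it by at least one. Births and all other internal steps leave it unchanged. By Lemma 1, a merge that involves a large SCC does not increase it.

So $\Phi$ increases only when small SCCs merge into a large one, and then by at most $2^u$. Each such merge moves more than $\theta$ states permanently from small to large SCCs. Hence there are at most $n/\theta$ such merges, and the total increase is at most $2^un/\theta=n\theta$. This proves the claim.

Altogether the key changes at most $2n+2n\theta\le4n\theta$ times. ∎

## 4 Forcing revisions

We now show that no monitor improves on Theorem 2 by more than a constant factor. The adversary reveals transitions one at a time.

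**Definition 4.** A *staircase* for $\varphi$ is a sequence of finite graphs $G_0,\dots,G_r$ with the same states and the same initial state, together with truth values $v_0,\dots,v_r$, such that:

- every state has a successor in $G_0$;
- $G_{i+1}$ is $G_i$ with one more edge; and
- in every chain with graph $G_i$, the formula $\varphi$ almost surely has value $v_i$.

Its *height* is the number of indices $i$ with $v_i\neq v_{i+1}$.

**Lemma 3.** *Consider a staircase of height $h$ and a monitor $\nu$.*

*(a) If $G_r$ has out-degree at most $1/p$ and $\nu$ is eventually correct on $\mathcal M_p$, then some chain in $\mathcal M_p$ with graph $G_r$ satisfies $\Pr[\mathrm{rev}_\nu\ge h]>0$.*

*(b) If $\nu$ is eventually correct on $\mathcal M_0$ and $\delta>0$, then some chain with graph $G_r$ satisfies $\Pr[\mathrm{rev}_\nu\ge h]>1-\delta$.*

*Proof.* (a) Let $U_i\in\mathcal M_p$ be the chain that chooses uniformly among the successors in $G_i$. Every finite path of $G_i$ from the initial state has positive probability in $U_i$. By eventual correctness, it has an extension in $G_i$ with verdict $v_i$. Extending in this way for $i=0,\dots,r$ gives a path of $U_r$ with at least $h$ revisions.

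(b) We construct chains $M_i$ with graph $G_i$, and times $t_0<t_1<\cdots$, such that the event
$$E_i=\{\text{the verdict at time }t_j\text{ is }v_j\text{ for all }j\le i\}$$
has probability greater than $1-\delta$ in $M_i$. Take $M_0=U_0$ and $t_0$ large.

To obtain $M_{i+1}$ from $M_i$, give the new edge probability $\varepsilon$ and multiply the other probabilities in its row by $1-\varepsilon$. The probability of $E_i$ is a polynomial in $\varepsilon$, so it still exceeds $1-\delta$ for some $\varepsilon>0$. Fix this $\varepsilon$. In $M_{i+1}$, the probability of verdict $v_{i+1}$ at time $t$ tends to 1. So every sufficiently large $t_{i+1}$ works. ∎

**Theorem 3.** *Let $n\ge8$, $u\ge3$, $0\le p\le1/3$, and*
$$h=\tfrac1{128}\,n\cdot\min\{n,\ 1/p,\ 2^{u/2}\}.$$
*There is a formula over two propositions, with at most $u$ distinct until-subformulas and $O(u)$ distinct subformulas, such that the following holds. For every monitor $\nu$ that is eventually correct on $\mathcal M_p$, some chain in $\mathcal M_p$ with at most $n$ states satisfies $\Pr[\mathrm{rev}_\nu\ge h]>0$. If $p=0$, this probability can be made arbitrarily close to 1.*

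*Proof.* Let $k\ge1$ be a parameter, and call the propositions $R$ and $B$.

*The gadget.* It has a root, with label $\{R\}$, and states $\mathrm{out}(x)$ and $\mathrm{in}(x)$ for every bit string $x$ with $1\le|x|\le k$. These states are not in $R$. We put $\mathrm{out}(x)$ in $B$ if and only if $x$ ends with 1, and $\mathrm{in}(x)$ in $B$ if and only if $x$ begins with 1. There are fewer than $2^{k+2}$ states. For every bit $b$ and every $x$ with $1\le|x|<k$, the gadget has the edges
$$\text{root}\to\mathrm{out}(b),\qquad \mathrm{out}(x)\to\mathrm{out}(xb),\qquad \mathrm{in}(bx)\to\mathrm{in}(x),\qquad \mathrm{in}(b)\to\text{root}.$$

A *bridge* is an edge $\mathrm{out}(x)\to\mathrm{in}(y)$ with $|x|=|y|=k$. Its *number* is the integer with binary representation $yx$. On a round trip from the root across this bridge, $B$ spells $xy$ in the $2k$ positions after the root. Initially the gadget contains the bridges numbered $0,\dots,2^k-1$, so every state has a successor.

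*The formula.* Let $c_j=\mathbf X^{k+j}B$ for $1\le j\le k$, and $c_j=\mathbf X^{j-k}B$ for $k<j\le2k$. At the start of a round trip, $c_j$ is the $j$-th bit of the number of the coming bridge. Define
$$m_0=R,\qquad d_j=\mathbf F(m_{j-1}\wedge c_j),\qquad m_j=m_{j-1}\wedge(c_j\leftrightarrow d_j),\qquad \varphi_k=\mathbf G\,d_{2k}.$$
The formula $\varphi_k$ has $2k+1$ distinct until-subformulas and $O(k)$ distinct subformulas.

**Claim.** Suppose that a run eventually stays in one gadget, and let $z=z_1\cdots z_{2k}$ be the largest number of a bridge that it takes infinitely often. Then the run satisfies $\varphi_k$ if and only if $z$ is odd.

Consider a suffix of the run that stays in the gadget and uses only bridges taken infinitely often. We show by induction on $j$ that, on this suffix, $m_j$ holds exactly at the root positions whose coming bridge number starts with $z_1\cdots z_j$. This is clear for $j=0$.

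Assume it for $j-1$. At any position of the suffix, $d_j$ then holds if and only if the number of some recurring bridge starts with $z_1\cdots z_{j-1}1$. By maximality of $z$, this happens if and only if $z_j=1$. The statement for $m_j$ follows.

In particular, $d_{2k}$ has the constant value $z_{2k}$ on the suffix. If this value is true, then $d_{2k}$ also holds at all earlier positions, because it is an $\mathbf F$-formula. This proves the claim.

*The staircase.* Take $g$ disjoint gadgets, and start at the root of the first. Add the bridges $2^k,\dots,4^k-1$ to the first gadget in increasing order. Then add an edge from its root to the root of the second gadget, add the missing bridges there in the same order, and so on.

At each stage, almost every run ends up in the last reachable gadget and takes all its present bridges infinitely often. By the claim, this is a staircase in which every new bridge flips the truth value. Its height is at least $g(4^k-2^k)\ge g4^k/2$, and its out-degree is at most $\max\{3,2^k\}$.

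*The parameters.* Let $\mu=\min\{n,1/p,2^{u/2}\}$, and let $k$ be the largest integer with
$$2^k\le\min\{n/4,\ 1/p,\ 2^{(u-1)/2}\}.$$
Then $k\ge1$, $2^k\ge\mu/8$ and $2k+1\le u$, and the out-degree is at most $1/p$. Take $g=\lfloor n/2^{k+2}\rfloor\ge n/2^{k+3}$. The staircase has at most $n$ states, and its height is at least $n2^k/16\ge n\mu/128$. Now apply Lemma 3. ∎

**Remark 2.** The high-probability statement needs $p=0$. Given $p>0$ and $\delta>0$, a monitor can abstain until the BSCC test of [4] succeeds on the product with error bound $\delta$, and then follow $\nu_{\mathcal A}$. It revises with probability at most $\delta$.

**Remark 3.** For $p=0$ and unrestricted formulas, the bound $n^2$ of Theorem 2 has the right leading constant. Give each of $n$ states its own proposition $P_i$. Let $\varphi$ say that $\mathbf{GF}(P_i\wedge\mathbf XP_j)$ holds for an even number of pairs $(i,j)$. Start with a cycle through all states and add the other edges one by one. This staircase has height $n^2-n$.

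## 5 Revisions of the maximum-likelihood monitor

The monitor $\nu_{\mathcal A}$ treats a new product state as a new part of the system, even when the system has been explored completely. We exploit this with a formula that forces every DRA to remember a set of $k$-bit strings.

We use six states $\mathsf a,\mathsf b,\mathsf 0,\mathsf 1,\mathsf{ins},\mathsf{clr}$. Each satisfies only the proposition of the same name. For $k\ge1$, let $\eta_j=\mathbf{GF}(\mathsf a\wedge\mathbf X^j\mathsf 1)$ and
$$\xi_k=\mathbf{GF}\,\mathsf b\ \vee\ \Bigl(\mathbf{GF}\,\mathsf 1\ \wedge\ \mathbf F\bigl(\mathsf{ins}\wedge\mathbf G\neg\mathsf{clr}\wedge\textstyle\bigwedge_{j=1}^k(\mathbf X^j\mathsf 1\leftrightarrow\eta_j)\bigr)\Bigr).$$
This formula has $2k+6$ distinct until-subformulas, and length $O(k^2)$ when written out in full. The chains below start in $\mathsf a$ and draw every later state independently from a fixed distribution.

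**Theorem 4.** *Let $\mathcal A$ be any DRA for $\xi_k$, and let $N$ be its number of states.*

*(a) For the uniform distribution, $\nu_{\mathcal A}$ makes at least $2^{2^k}-1$ revisions with positive probability.*

*(b) For a distribution whose smallest probability is $(12(N+1))^{-2}$, it makes at least $(2^{2^k}-1)/2$ revisions in expectation.*

*On every run of either chain, $\nu^*$ makes at most 36 revisions.*

*Proof.* The last assertion is Theorem 2.

Let $x$ be a finite word over the six states. The *argument* of an occurrence of $\mathsf{ins}$ in $x$ is the string in $\{0,1\}^k$ whose $j$-th bit is 1 if and only if the position $j$ steps later exists in $x$ and carries $\mathsf 1$. Let $D(x)$ be the set of arguments of the occurrences of $\mathsf{ins}$ that have no later $\mathsf{clr}$ in $x$. It has three properties.

1. $D(x\mathsf a)=D(x\mathsf b)=D(x)$.
2. For $Y=\{y^1,\dots,y^m\}\subseteq\{0,1\}^k$, the word $z_Y=\mathsf{clr}\ \mathsf{ins}\,y^1\cdots\mathsf{ins}\,y^m$ satisfies $D(xz_Y)=Y$ for every $x$.
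3. The state of $\mathcal A$ after $x$ determines $D(x)$.

The first two are immediate. For the third, let $y\in\{0,1\}^k$ and consider $x\,\mathsf a^k(\mathsf a\,y\,\mathsf 1)^\omega$. On this word $\mathbf{GF}\,\mathsf b$ fails, $\mathbf{GF}\,\mathsf 1$ holds, and $\eta_j$ equals the $j$-th bit of $y$ at every position. So the word satisfies $\xi_k$ if and only if $y\in D(x)$.

For nonempty $Y$, let $\tau_Y$ be the first time $t$ with $D(s_0\cdots s_t)=Y$. We say that the run *pauses at $Y$* if $\tau_Y$ is finite, the $N+1$ states after time $\tau_Y$ are all $\mathsf a$, and the first $N+1$ states other than $\mathsf a$ after time $\tau_Y$ are all $\mathsf b$. The *pause* lasts from time $\tau_Y+1$ to the last of these occurrences of $\mathsf b$. By property 1, $D$ equals $Y$ throughout the pause. So pauses at different sets are disjoint.

**Claim.** During every pause, $\nu_{\mathcal A}$ answers false and later true.

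Let $\tau=\tau_Y$. Recall that $q_t$ is the automaton state after $s_0\cdots s_{t-1}$. By property 3, the product states at times $\tau+1,\dots,\tau+N+1$ differ from all those at times up to $\tau$. They lie in $Q\times\{\mathsf a\}$, so two of them coincide. At the first repetition, the product trace is closed and its last SCC is a cycle within $Q\times\{\mathsf a\}$. By $(\ast)$, the verdict is the value of $\xi_k$ on $s_0\cdots s_\tau\mathsf a^\omega$, which is false.

Later in the pause, two of the $N+1$ product states in $Q\times\{\mathsf b\}$ coincide. At that moment the product trace is closed and its last SCC meets $Q\times\{\mathsf b\}$. An extension as in $(\ast)$ satisfies $\mathbf{GF}\,\mathsf b$, so the verdict is true. This proves the claim, and there are at least as many revisions as pauses.

(a) We build a trace in rounds, starting from $\mathsf a$. Choose a nonempty set $Y$ that has not yet occurred as a value of $D$. Append the letters of $z_Y$ one by one, and stop as soon as $D$ takes a new nonempty value. By property 2, this happens at the latest at the end of $z_Y$. Then append $\mathsf a^{N+1}\mathsf b^{N+1}$. Each round reaches exactly one new nonempty set and pauses there. We obtain a finite trace with $2^{2^k}-1$ pauses, and it has positive probability.

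(b) Let $\varepsilon=1/(12(N+1))$. Give $\mathsf b$ probability $\varepsilon$, each of $\mathsf 0,\mathsf 1,\mathsf{ins},\mathsf{clr}$ probability $\varepsilon^2$, and $\mathsf a$ the rest. By property 2, every $\tau_Y$ is an almost surely finite stopping time. By the strong Markov property, the run fails to pause at $Y$ with probability at most
$$(N+1)(\varepsilon+4\varepsilon^2)+(N+1)\frac{4\varepsilon^2}{\varepsilon+4\varepsilon^2}\le6(N+1)\varepsilon=\frac12 .$$
Summing over all nonempty $Y$ finishes the proof. ∎

**Remark 4.** Part (a) remains true if verdicts below a fixed confidence threshold are suppressed. At any closed product trace, we can insert many tours of the last SCC that return to the current product state. This changes neither the graph nor the verdict, and it raises the score of [5, Definition 11] above any threshold.

## 6 Monitoring without states

A monitor is *label-based* if its verdict depends only on the labels of the trace. Such a monitor cannot reconstruct the observed graph. We show that it can nevertheless imitate a state-observing monitor at carefully chosen times.

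**Definition 5.** A monitor is *uniform* if for all $n$, all $p>0$ and all $\varepsilon>0$ there is a $T$ with the following property. On every chain in $\mathcal M_p$ with at most $n$ states, and for every $t\ge T$, the monitor is right at time $t$ with probability at least $1-\varepsilon$.

By Theorem 1, $\nu^*$ is uniform.

**Theorem 5.** *Let $\nu$ be a uniform monitor for $\varphi$, and let $f\colon\mathbb N\to\mathbb N$ be nondecreasing and unbounded. There is a label-based monitor $\nu'$, eventually correct on $\mathcal M_0$, such that for every $n$ and every chain with $n$ states*
$$\mathbb E[\mathrm{rev}_{\nu'}]\le\mathbb E[\mathrm{rev}_\nu]+f(n)+1.$$

*Proof.* Fix a DRA for $\varphi$ with state set $Q$. Following the idea of [6], let $\kappa$ be the label-based monitor that answers true at time $t$ if $\{q_i:\lfloor t/2\rfloor\le i\le t\}$ is accepting, and false otherwise.

**Claim 1.** The monitor $\kappa$ is uniform, and eventually correct on $\mathcal M_0$.

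Consider a chain in $\mathcal M_p$, $p>0$, with at most $n$ states. Its product with the DRA has at most $N=n|Q|$ states. If the product run is in a BSCC at time $\lfloor t/2\rfloor$, and visits all states of that BSCC between then and time $t$, then $\kappa$ is almost surely right at time $t$. As in Theorem 1, this condition fails with probability at most $(N+1)(1-p^N)^{\lfloor t/(2N)\rfloor}$. This gives uniformity. The bound is summable over $t$, so the Borel–Cantelli lemma gives eventual correctness.

Next we define thresholds $p_i$ and checkpoints $t_i$, starting from $p_1=1/2$ and $t_0=0$. Given $p_i$, choose $t_i>t_{i-1}$ so that each of $\nu$ and $\kappa$ is right at time $t_i$ with probability at least $1-2^{-i}$, on all chains in $\mathcal M_{p_i}$ with at most $i$ states. Then set
$$p_{i+1}=\min\{p_i/2,\ 2^{-i}/(i\,t_i)\}.$$

**Claim 2.** Let $M$ be a chain with at most $i$ states and no transition probability in $[p_{i+1},p_i)$. Then $\nu$ and $\kappa$ differ at time $t_i$ with probability at most $3\cdot2^{-i}$.

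Delete the transitions of probability below $p_{i+1}$ and renormalize. Every state keeps a transition, since it has one of probability at least $1/i\ge p_i$. The resulting chain $M'$ belongs to $\mathcal M_{p_i}$. In $M'$, the two verdicts therefore differ at time $t_i$ with probability at most $2\cdot2^{-i}$.

Corresponding rows of $M$ and $M'$ have total variation distance at most $i\,p_{i+1}$. So the laws of the first $t_i$ steps have distance at most $t_i\,i\,p_{i+1}\le2^{-i}$. These steps determine both verdicts, which proves the claim.

We now define $\nu'$. For $j\ge1$, let $n_j$ be the largest $n\ge1$ with $f(n)<j$, or 1 if there is none. Choose finite sets of indices $I_1,I_2,\dots$, called *blocks*, each lying entirely before the next, such that
$$\min I_j\ge\max\{n_j,4\}\qquad\text{and}\qquad|I_j|>n_j^2.$$
The monitor $\nu'$ starts with "?". At the last checkpoint of block $j$, it tests whether $\kappa$ gave the same verdict at all times $t_i$ with $i\in I_j$. If so, it *adopts* that verdict. In every other situation it repeats its previous answer. This monitor is label-based, and it is eventually correct by Claim 1.

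Fix a chain with $n$ states, and let $j>f(n)$, so that $n\le n_j$. The chain has at most $n^2<|I_j|$ transitions, and the intervals $[p_{i+1},p_i)$ are disjoint. Hence Claim 2 applies to some index $i(j)\in I_j$, which we choose depending only on the chain. Say that block $j$ *fails* if $\nu$ and $\kappa$ differ at time $t_{i(j)}$. The expected number of failing blocks is at most $\sum_{i\ge4}3\cdot2^{-i}=3/8$.

Consider the sequence of adopted verdicts. Deleting those of the first $f(n)$ blocks removes at most $f(n)$ changes. Deleting that of a failing block removes at most two. Every remaining verdict equals the verdict of $\nu$ at the corresponding time $t_{i(j)}$. So what remains is a subsequence of the Boolean verdicts of $\nu$, and has at most $\mathrm{rev}_\nu$ changes. Taking expectations gives the theorem. ∎

**Corollary 1.** *Every formula with $u$ distinct until-subformulas has a label-based monitor that is eventually correct on $\mathcal M_0$ and makes $O(n\cdot\min\{n,2^{u/2}\})$ revisions in expectation on every $n$-state chain. For $n\ge8$ and $u\ge3$, this order is worst-case optimal among all monitors that are eventually correct on $\mathcal M_0$, including those that see states.*

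*Proof.* Apply Theorem 5 to $\nu^*$ with $f(n)=n$, and use Theorems 2 and 3 with $p=0$. ∎

**Remark 5.** The term $f(n)+1$ cannot be replaced by a constant. Consider $\mathbf{GF}P$ on chains in which every state has one successor. There $\nu^*$ never revises: it abstains until the cycle closes, and afterwards its key is constant. On the other hand, for every finite label word $x$, both $x\{P\}^\omega$ and $x\emptyset^\omega$ are produced by such chains. So an eventually correct label-based monitor can be driven from any $x$ to either verdict. Alternating yields chains of this kind on which it revises arbitrarily often.

## 7 Conclusion

We have determined, up to constant factors, the worst-case number of revisions that eventual correctness requires on finite Markov chains. It is at most quadratic in the number of states, whatever the formula. Maximum likelihood on the product can need a number that is doubly exponential in $u$ on six states, for every choice of Rabin automaton. In expectation, observing the states saves almost no revisions.

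Two questions remain. The formulas of Theorem 3 share subformulas heavily, and we have not determined the optimal bound in terms of the length of a formula written without sharing. Also, the label-based monitor of Theorem 5 waits for very sparse checkpoints, and we do not know how much of this delay is necessary.
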